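# Polynomial-Space Learning via Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparametrized neural networks can fit their training data in many ways, so what they learn depends on which fit the optimizer selects. This selection is called the implicit bias, and in several simple models it is described by the minimization of an explicit regularizer. A separate line of work shows that gradient methods can emulate every polynomial-time learner, using purpose-built deep networks and a prescribed number of steps. Neither line determines which learning rules can arise when gradient descent trains a standard network to zero loss. We show that every rule that runs in polynomial *space* and outputs a shallow network can arise in this way. The trained model has one hidden ReLU layer, all its weights are trained, and its initialization can be any generic one. The sample only passes through a fixed encoding, which shifts the examples and adds auxiliary points. The result holds for gradient flow and for all sufficiently small step sizes. It follows that predicting the selected interpolator is PSPACE-hard, even when other interpolators are easy to find. Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, no efficiently computable regularizer describes the implicit bias, even one that depends on the initialization and the data.

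## Introduction

Neural networks often generalize although their training loss has many global minimizers that do not (Neyshabur, Tomioka, and Srebro 2015). The usual explanation is that gradient descent implicitly minimizes a regularizer among the interpolators. For several linear architectures this regularizer is known exactly, and it depends on the initialization (Woodworth et al. 2020; Azulay et al. 2021). For ReLU networks with the square loss, Vardi and Shamir (2021) ruled out nontrivial regularizers that are fixed functions of the parameters, already in very small models. Their argument does not cover regularizers that may also inspect the data. Such a regularizer always exists, namely the distance to the limit of training, so the question is whether an efficient one does.

The power of gradient methods has also been studied through emulation. Abbe and Sandon (2020) proved that stochastic gradient descent can simulate every polynomial-time learner, and Abbe et al. (2021) extended this to larger batches. These constructions design a deep network and its weights, and use individual gradient steps as memory operations. They do not concern the limit of a descent on the training loss.

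We show that this limit can implement far more than polynomial-time learners, already with one hidden layer. Our contributions are as follows.

- We represent any polynomial-space computation by a continuous family of solutions of a small computational graph with cycles.
- We turn this graph into training data for any generically initialized shallow ReLU network. Gradient flow and small-step gradient descent then converge to zero loss, and their limit reproduces the output of a given polynomial-space learner.
- The data place no restriction on this output: every candidate hypothesis is realized by an interpolator that can be found in polynomial time. The choice among them is made entirely by the implicit bias.
- We deduce that the implicit bias is PSPACE-hard to predict, and that it has no efficient variational description unless the polynomial hierarchy collapses.

These are worst-case results. The encoding is chosen after the initialization, its entries have polynomially many bits, and training may take exponentially many steps.

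## Shallow Networks and Learning Rules

Write $[t]_+=\max(t,0)$. A network of width $M$ on $\mathbb R^D$ and its loss on data $(z_e,y_e)$ are

$$f_\theta(z)=\sum_{j=1}^M a_j[w_j\cdot z]_+,\qquad \mathcal L(\theta)=\tfrac12\|r\|^2,\qquad r_e=f_\theta(z_e)-y_e .$$

### Gradient Flow and Gradient Descent

For a matrix $s$ with entries in $[0,1]$, let $g(\theta,s)$ have components

$$g_{a_j}=\sum_e r_e[w_j\cdot z_e]_+,\qquad g_{w_j}=a_j\sum_e r_es_{je}z_e .$$

We call $s$ *admissible* at $\theta$ if $s_{je}=1$ when $w_j\cdot z_e>0$ and $s_{je}=0$ when $w_j\cdot z_e<0$. This covers every convention for the derivative at zero.

*Gradient descent* repeats $\theta\leftarrow\theta-\eta g(\theta,s)$ in exact arithmetic, with any admissible $s$ at each step. A *gradient flow* is a locally absolutely continuous curve with $\dot\theta=-g(\theta,s)$ for almost all times and some admissible $s$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, so every flow satisfies

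$$\tfrac{d}{dt}\mathcal L=-\|\dot\theta\|^2\quad\text{almost everywhere.}\tag{1}$$

Flows exist for all time, by (1) and the local existence theorem for upper semicontinuous differential inclusions with compact convex values (Aubin and Cellina 1984).

### Learning Rules and Encodings

A *sample* is $S=((x_i,y_i))_{i\le m}$, with $x_i\in\{0,1\}^d$ and $y_i\in\{0,1\}$. The class $\mathcal H$ consists of the functions

$$h(x)=\sum_{j=1}^{2H}(-1)^j\Big[\beta_{j0}+\sum_{k=1}^d\beta_{jk}x_k\Big]_+,\qquad \beta_{jk}\in2^{-\ell}\mathbb Z\cap[-2^\ell,2^\ell).$$

A *polynomial-space rule* is a deterministic algorithm $A$ that maps $S$ to the parameters of some $A(S)\in\mathcal H$, in space polynomial in $m,d,H,\ell$.

An *encoding* consists of an affine map $\iota:\mathbb R^d\to\mathbb R^D$, position vectors $\pi_1,\dots,\pi_m\in\mathbb R^D$, and a set of labelled auxiliary points. None of these depends on $S$. The network is trained on the points $(\iota(x_i)+\pi_i,y_i)$ together with the auxiliary points. Its prediction on $x$ is $f_\theta(\iota(x))$.

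A rational initialization $\theta^0$ is *$N$-generic* if

- the vectors $w_j^0$ are linearly independent and $D\ge M+d+2$;
- all $a_j^0$ are nonzero, with at least $N$ of each sign.

For $M\ge3N$ and such a $D$, a finely rounded centered Gaussian initialization of any variance is $N$-generic with probability $1-e^{-\Omega(N)}$.

## The Problem of Long Computations

A computational graph defines an energy: give each vertex a variable, and sum the squared differences between each variable and the value predicted by its children. This is the energy of predictive coding (Whittington and Bogacz 2017; Salvatori et al. 2022). If the errors are initially zero and remain small while the inputs move, the other variables keep track of the graph's computation.

An acyclic graph of polynomial size can only follow a polynomial-time computation. Longer computations must reuse variables, which requires cycles. Cycles, however, can create stationary points with nonzero error.

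### Blocked Cycles

Let $\operatorname{clip}(t)=[1-[1-t]_+]_+$, and consider the loop

$$Y=\operatorname{clip}(3Y-1).\tag{2}$$

Both $Y=0$ and $Y=1$ solve it. At $Y=1$ the inner rectifier receives $-1$, and at $Y=0$ the outer one does. Near either solution the loop is therefore cut, and the system behaves like an acyclic one. Moving between the two solutions requires an error of at least $1/3$. So the loop stores a bit for as long as the energy stays low.

We will build an exponentially long family of solutions along which every cycle is cut in this way. The position of the cut changes as the computation advances.

## Cyclic Computational Graphs

We use directed graphs with input vertices $p_1,\dots,p_m$. Every other vertex $v$ has one of two equations:

- an *affine* vertex has $v=c-\sum u$, where $c$ is rational and the sum is over at most two distinct children other than $v$;
- a *rectifier* has $v=-[u]_+$, for one child $u\ne v$.

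Two negations form an identity vertex. With such copies, the two types express sums, maxima, absolute values, Boolean gates, and multiplication by integers given in binary. Copies also let us assume that each vertex is the child of at most one rectifier.

A *solution* is an assignment that satisfies all the equations. An edge into a rectifier is *blocked* at a solution if the child's value is at most $-1$. We represent a sample by the integers

$$p(S)_i=y_i+\sum_{k=1}^d2^kx_{ik}.$$

The graph has output vertices $c_{jk}$. A solution *displays* $h\in\mathcal H$ if $c_{jk}=-(-1)^j2^\ell\beta_{jk}$ for the parameters $\beta$ of $h$.

**Theorem 1.** *For every polynomial-space rule $A$, one can construct in polynomial time a graph and a positive integer $T$ with the following properties. Each $p\in\mathbb R^m$ extends to a solution $Q(p)$ such that:*

1. *every cycle contains an edge that is blocked at $Q(p)$;*
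2. *if $\|p-p(S)\|_\infty\le1/(2T)$, then $Q(p)$ displays $A(S)$;*
3. *$Q$ is $2^{\mathrm{poly}}$-Lipschitz, and $Q(p^0)$ is computable in polynomial time for $p^0=(-1,0,\dots,0)$.*

*Moreover, for every $S$ and $h\in\mathcal H$, some solution with inputs $p(S)$ that displays $h$ is computable in polynomial time.*

The proof is in the appendix. The family $Q$ goes through all possible samples in order, running $A$ forwards and then backwards on each. The input $p$ specifies a position in this sequence, and $p(S)$ is the position at which $A(S)$ has just been computed.

## From Graphs to Training Data

Let $N$ exceed the number of vertices plus $H$, fix an $N$-generic $\theta^0$, and put $\kappa_j=\operatorname{sign}a_j^0$. Assign a positive neuron to each vertex of the graph. Reserve one negative *reference* neuron, and $2H$ *output* neurons with signs $(-1)^j$.

### The Equations

Let $I=\{*,0,1,\dots,d\}$, with standard basis vectors $e_k\in\mathbb R^I$, and write $\bar x=e_0+\sum_{k\ge1}x_ke_k$. Each neuron has a vector of variables $q_j\in\mathbb R^I$, giving $n=M(d+2)$ variables in total. The value of a vertex $v$ is $q_{v*}$.

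Each variable *owns* one equation of the form

$$\sum_{j\ \mathrm{linear}}\kappa_j\,q_j\cdot u+\sum_{j\ \mathrm{rectified}}\kappa_j[q_j\cdot u]_+=c,\qquad u\in[0,1]^I.\tag{3}$$

A neuron that occurs in neither sum is *absent* from the equation. There are four kinds of equation.

**Sample equations.** The input $p_i$ owns the equation with $u=e_*+\bar x_i$ and $c=y_i$. Its own neuron and the reference neuron are linear.

**Gate equations.** Every other vertex value owns its equation in the graph, with $u=e_*$ and all variables moved to the left.

**Output equations.** For the $j$th output neuron and $0\le k\le d$, the variable $q_{jk}$ owns the equation with $u=2^{-\ell}e_*+e_k$ and $c=0$. That neuron and the neuron of $c_{jk}$ are linear.

**Pins.** Each remaining variable $q_{jk}$ owns an equation with $u=e_k$ and only $j$ present, as a linear neuron, which fixes $q_{jk}$ to a constant. For the reference neuron and $1\le k\le d$, the constant is $2^k$. Otherwise it is zero.

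Given the pins, the sample equations say $p=p(S)$, and the output equations copy the displayed parameters into the output neurons. We extend each solution of the graph, including $Q(p)$, to all $n$ variables through the pins and output equations. Put $q^0=Q(p^0)$.

### The Encoding

Choose nonzero, pairwise orthogonal rational vectors $v_k$, $k\in I$, orthogonal to every $w_j^0$. In the span of the $w_j^0$, choose $w_j^*$ with $|a_j^0|\,w_j^0\cdot w_{j'}^*=\delta_{jj'}$. For a large number $B$, define

$$U_k=Bv_k+\sum_jq^0_{jk}w_j^*,\qquad z(u,b)=\sum_ku_kU_k+\sum_jb_jw_j^*.$$

We read the variables off the network as $q_{jk}(\theta)=|a_j|\,w_j\cdot U_k$, so $q(\theta^0)=q^0$. As long as no $a_j$ has changed sign,

$$f_\theta(z(u,b))=\sum_j\kappa_j[q_j\cdot u+b_j+\xi_j]_+,\qquad \xi_j=\sum_{j'}\big(|a_j|\,w_j\cdot w_{j'}^*-\delta_{jj'}\big)b_{j'}.\tag{4}$$

The errors $\xi_j$ do not involve $B$. For large $B$, a tiny change of $\theta$ can therefore move $q$ a long way while these errors stay small.

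**Algorithm 1: Constructing the encoding for accuracy $\varepsilon$.**

1. Set $R=m2^{d+1}$ and $\omega=\min\{\varepsilon,1/(2T)\}/(n2^{n+2})$.
2. Choose $C$ such that $\|q_j\|_1\le C-1$ for all $j$ whenever $\|q-Q(p)\|_\infty\le1/2$ and $\|p\|_\infty\le6R$. Require the same bound for the solutions in the last sentence of Theorem 1.
3. Choose $0<\rho\le\frac12\min_j|a_j^0|$ such that $\sum_j|\xi_j|\le\omega$ whenever $\|\theta-\theta^0\|\le\rho$ and $\|b\|_\infty\le C$.
4. Choose $B$ such that $\mu:=\frac12B\,4^{-n}\min_k\|v_k\|\min_j|a_j^0|\ge8R/\rho$.
5. For each equation $e$, set $b_j=C$, $0$, or $-C$ according as $j$ is linear, rectified, or absent. Set $\Lambda_e=1$ for sample equations and $\Lambda_e=R/\omega$ for the others. Create the training point
$$z_e=\Lambda_e\,z(u,b),\qquad y_e=\Lambda_e\Big(c+C\sum_{j\ \mathrm{linear}}\kappa_j\Big).$$
6. Set $\iota(x)=z(\bar x,b)$, with $b_j=0$ on output neurons and $b_j=-C$ on all others.

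Each constant depends only on earlier ones and can be chosen with polynomially many bits. The two signs in a sample equation cancel, so its label is $y_i$. Its input differs from $\iota(x_i)$ by a vector $\pi_i$ that does not depend on $S$. Hence Algorithm 1 produces an encoding.

## Polynomial-Space Rules as Implicit Biases

**Theorem 2.** *For every polynomial-space rule $A$, there is a polynomial $N=N(m,d,H,\ell)$ with the following property. Given any $N$-generic $\theta^0$ and any rational $\varepsilon>0$, one can compute an encoding and a number $\eta_0>0$ in time polynomial in $m,d,H,\ell$ and the bit lengths of $\theta^0$ and $\varepsilon$. For every sample $S$:*

1. *every gradient flow from $\theta^0$, and every run of gradient descent from $\theta^0$ with $0<\eta\le\eta_0$, converges to a point $\theta^\infty$ with $\mathcal L(\theta^\infty)=0$ and*
$$|f_{\theta^\infty}(\iota(x))-A(S)(x)|\le\varepsilon\qquad\text{for all }x\in\{0,1\}^d;$$
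2. *for every $h\in\mathcal H$, one can compute in polynomial time a point $\theta$ with $\mathcal L(\theta)=0$ and $f_\theta\circ\iota=h$ on $\{0,1\}^d$.*

The proof is in the appendix. For a first consequence, let a real-valued function predict the label $1$ when its value exceeds $2^{-\ell-1}$.

**Corollary 3.** *With a suitable encoding, gradient flow agnostically learns $\mathcal H$ under every distribution, to excess classification error $\gamma$ and with confidence $1-\delta$, from $O((Hd\ell+\log(1/\delta))/\gamma^2)$ examples.*

*Proof.* Let $A$ minimize the empirical classification error by exhaustive search, and take $\varepsilon=2^{-\ell-2}$. The values of $A(S)$ are multiples of $2^{-\ell}$, so the trained network predicts the same labels. Apply Hoeffding's inequality and a union bound over $\mathcal H$. ∎

The class $\mathcal H$ can represent intersections of polynomially many halfspaces. No polynomial-time algorithm learns these under standard lattice assumptions (Klivans and Sherstov 2009).

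For the second consequence, an *instance* consists of a rational initialization, training set, and test point. An *efficient variational description* is a polynomial-time, rational-valued function of an instance and a candidate network of polynomially bounded bit length. Whenever all gradient flows converge to zero loss, each minimizing candidate must agree with some limit to within $1/8$ at the test point. The function may combine the training loss with norms, ranks, distances from the initialization, or any other efficiently computable quantity.

**Corollary 4.** *It is PSPACE-hard to distinguish instances whose limiting predictions are all at most $1/4$ from those whose limiting predictions are all at least $3/4$. This holds even if all flows converge to zero loss and some interpolator is given. If an efficient variational description exists, then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

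*Proof.* Take $d=H=\ell=1$ and $\varepsilon=1/4$. Let $A$ output the constant $1$ if $y_1\cdots y_m$ encodes a true quantified Boolean formula, and the constant $0$ otherwise. Apply Theorem 2 with any efficiently computable generic initialization and the test point $\iota(0)$. For the last statement, an NP oracle finds a minimizing candidate by binary search. Comparing its prediction with $1/2$ decides the formula. ∎

In this reduction, all formulas of a given length share the initialization, the training inputs, and the test point. Only $m$ binary labels vary.

## Related Work

The closest emulation results are those of Abbe and Sandon (2020) and Abbe et al. (2021). They simulate polynomial-time learners on neural networks in polynomially many steps, and they tolerate inverse-polynomial noise. Theorem 2 has neither of these two properties. In exchange, it covers polynomial-space rules, uses one fully connected hidden layer and any generic initialization, and concerns the global minimizer reached by training. The lower bounds of Abbe and Boix-Adserà (2022) use the symmetry of a random initialization, which our encoding breaks.

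Gunasekar et al. (2017) conjectured that the implicit bias of matrix factorization is nuclear norm minimization. Razin and Cohen (2020) and Li, Luo, and Lyu (2021) gave counterexamples to norm-based descriptions, and Vardi and Shamir (2021) treated ReLU models. These results are unconditional but restrict the form of the regularizer. Corollary 4 is conditional and restricts only its computational cost.

Finding the endpoint of a specified search process is known to be PSPACE-hard for local search (Papadimitriou, Schäffer, and Yannakakis 1990) and for homotopy methods (Goldberg, Papadimitriou, and Savani 2013). Šíma and Orponen (2003) simulate polynomial space in continuous-time Hopfield networks, which also have a decreasing energy. Within learning, Chatziafratis, Roughgarden, and Wang (2019) show that online gradient descent simulates polynomial space when it cycles through an adversarially ordered sequence of examples. Our dynamics descend a single fixed loss, so no ordering is available to act as a clock.

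Several ingredients of the proof are borrowed. From Salvatori et al. (2022) we use the local error energy on a computational graph, its initialization at zero error, and identity vertices. Exponentially long valleys in such energies occur in Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban and Overton 2012). Bertschinger et al. (2023) encode equations as training points, and Englert and Lazić (2022) reprogram random networks through their inputs. Our sawtooth is that of Telgarsky (2016). The path-length argument is standard in overparametrized optimization (Du et al. 2019; Oymak and Soltanolkotabi 2019).

## Summary and Outlook

Up to a fixed encoding, the implicit bias of a shallow ReLU network can be any polynomial-space rule with shallow hypotheses. This happens even though the loss decreases geometrically and the weights stay close to their initial values. Unless the polynomial hierarchy collapses, an efficient description of the implicit bias must therefore make assumptions on the data.

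Our data are exponentially ill-conditioned and depend on the initialization. It remains open whether the result holds for data fixed before a random initialization is drawn, or in the limit of vanishing initialization.

## Appendix A: Proof of Theorem 1

We use the following result of Bennett (1989). Every function computable in polynomial space is computed in polynomial space by a Turing machine that keeps its input and is reversible, meaning that each configuration has at most one predecessor. This predecessor can be found in polynomial time by trying all local changes.

**The sequence.** Take such a machine for $A$. Add a counter that is incremented at every step after the machine halts, so these steps can also be undone. Let $K\ge2$ be a power of two, with polynomially many bits, that bounds the running time. Number the samples by

$$\nu(S)=\sum_i2^{(d+1)(i-1)}p(S)_i,$$

and read sample numbers modulo $2^{m(d+1)}$. Put $T=2K\cdot2^{m(d+1)}$.

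For $-1\le t\le T+1$, write $t=2K\nu+k$ with $0\le k<2K$. Let $X_t$ be a bit string of fixed polynomial length with three fields:

- the integer $t+1$;
- the configuration on sample $\nu$ after $\min(k,2K-k)$ steps;
- the integers $2^\ell\beta_{jk}+4^\ell$ in binary if the machine has halted with output $\beta$, and zeros otherwise.

For $0\le t\le T$, both $X_{t-1}$ and $X_{t+1}$ are obtained from $X_t$ by a forward step, a backward step, or a restart on an adjacent sample. They are therefore computed by polynomial-size Boolean circuits $\mathrm{Prev}$ and $\mathrm{Next}$.

**The position.** The graph first computes

$$\tau=\min\Big\{T,\Big[K+2K\sum_i2^{(d+1)(i-1)}p_i\Big]_+\Big\}.$$

Let $\delta_e$ be the distance from $\tau$ to $e+2\mathbb Z$, for $e\in\{0,1\}$. Applying the maps $s\mapsto|s-T/2|,\ s\mapsto|s-T/4|,\dots,s\mapsto|s-1|$ successively to $\tau$ gives $\delta_1$. Indeed, all but the last preserve the distance to the odd integers, and together they map $[0,T]$ into $[0,2]$. Also, $\delta_0=1-\delta_1$.

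**The registers.** The graph has two registers $Y^0,Y^1$, with one vertex for each bit of $X_t$. Define their intended contents $\Gamma(\tau)=(\Gamma^0(\tau),\Gamma^1(\tau))$ as follows. For $t\equiv e\pmod2$, the vector $\Gamma^e$ equals $X_t$ on $[t-\frac34,t+\frac34]$. It moves linearly from $X_t$ to $X_{t+2}$ on $[t+\frac34,t+\frac54]$.

Each register has a decoder $D^e$. It first computes $X=\operatorname{clip}(3Y^e-1)$ coordinatewise, and reads $t$ from the first field of $X$ by an affine map. It then sets $\phi=\operatorname{clip}(2(\tau-t)+\frac12)$. For register $e$ it outputs $X$, and for the other register it outputs

$$\operatorname{clip}\big([\mathrm{Prev}(X)-\phi]_++[\mathrm{Next}(X)+\phi-1]_+\big).$$

The outputs always lie in $[0,1]$. If $Y^e=X_t$ with $t\equiv e\pmod 2$ and $|\tau-t|\le\frac34$, the last expression is $(1-\phi)X_{t-1}+\phi X_{t+1}$, and so $D^e=\Gamma(\tau)$.

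We close the graph with the coordinatewise equations

$$(Y^0,Y^1)=\max_{e\in\{0,1\}}\big[D^e-8[\delta_e-\tfrac12]_+\big]_+.\tag{5}$$

The outputs $c_{jk}$ are the appropriate affine functions of the third field of $Y^0$. They feed no other vertex.

Deleting the edges into the registers leaves an acyclic graph. Let $Q(p)$ be its evaluation on $p$ and $(Y^0,Y^1)=\Gamma(\tau)$.

**Claim 1:** *$Q(p)$ is a solution, and every cycle is blocked at it.*

If $\delta_e\le\frac34$, register $e$ holds the Boolean string $X_t$ for the nearest $t\equiv e\pmod 2$. Its term in (5) is then at most $\Gamma(\tau)$, with equality if $\delta_e\le\frac12$. As in (2), every path from this register into its decoder contains a blocked edge.

If $\delta_e>\frac34$, the outer rectifier of its term in (5) receives at most $1-2=-1$. The term is zero, and that edge is blocked.

At least one $\delta_e$ is at most $\frac12$, so (5) holds. Every cycle passes from some register $e$ through its decoder and its term in (5), so it contains a blocked edge.

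**Claim 2:** *The remaining statements hold.*

If $\|p-p(S)\|_\infty\le1/(2T)$, then $\tau$ is within $\frac12$ of the even integer $t=2K\nu(S)+K$. Thus $Y^0=X_t$, and $Q(p)$ displays $A(S)$.

Each coordinate of $\Gamma$ is $2$-Lipschitz, and the acyclic graph has polynomial size. This gives the Lipschitz bound. At $p^0$ we have $\tau=0$, so computing $Q(p^0)$ only requires $X_{-1},X_0,X_1$.

Finally, take $p=p(S)$, so $\delta_0=0$ and $\delta_1=1$. Put in $Y^0$ any Boolean string whose third field encodes $h$, and put in $Y^1$ the corresponding output of $D^0$. Then (5) holds, and evaluating the acyclic graph gives a solution that displays $h$. ∎

## Appendix B: Proof of the Main Theorem

We use the encoding of Algorithm 1. Write $q=q(\theta)$, and let $p$ be its input coordinates. Define

$$\mathcal T(\lambda)=\big\{\theta:\ \|\theta-\theta^0\|\le\lambda\rho,\ \ \|p\|_\infty\le6\lambda R,\ \ \|q-Q(p)\|_\infty\le\lambda/2\big\}.$$

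The closed set $\mathcal T(\frac12)$ contains $\theta^0$ and lies in the interior of $\mathcal T(1)$. At $\theta^0$ the auxiliary residuals vanish, and the sample residuals are $p_i^0-p(S)_i$. Hence $\|r(\theta^0)\|\le R$.

On $\mathcal T(1)$, equation (4) and the choice of $C$ show that linear neurons are strictly active and absent neurons are strictly inactive. A child on an edge blocked at $Q(p)$ has value at most $-\frac12$. Since $\omega<\frac14$, it is strictly inactive in that rectifier's equation.

Call $s$ *compatible* with $\theta$ if it is $1$ on the linear entries and $0$ on the absent and blocked entries. Its other entries may be arbitrary in $[0,1]$. On $\mathcal T(1)$, every admissible $s$ is compatible.

The proof has four parts. Lemmas 5–7 are proved afterwards.

**Claim 1:** *Every gradient flow converges to a point of $\mathcal T(\frac12)$ with zero loss.*

While the flow is in $\mathcal T(1)$ and $r\ne0$, equation (1) and Lemma 6 give

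$$\tfrac d{dt}\|r\|=-\|\dot\theta\|^2/\|r\|\le-\mu\|\dot\theta\|\le-\mu^2\|r\|.$$

If $r=0$, the flow is constant from then on. So the length of the path is at most $R/\mu<\rho/2$. Together with Lemma 5, this keeps the flow in $\mathcal T(\frac12)$ for as long as it stays in $\mathcal T(1)$. It therefore never leaves. Its length is finite and its loss tends to zero, which proves the claim.

**Claim 2:** *The same holds for gradient descent with $\eta\le\eta_0$.*

For a point $\theta$, define

$$\Psi_\theta(\theta')=\sum_{e,j}r_e(\theta)\Big((a_j'-a_j)[w_j\cdot z_e]_++a_j\big([w_j'\cdot z_e]_+-[w_j\cdot z_e]_+\big)\Big).$$

The data have polynomial bit length. We can therefore compute $G\ge1$, independent of $S$ and with polynomially many bits, such that for all $s$ and all $\theta,\theta'$ within $\rho$ of $\theta^0$,

$$\|g(\theta,s)\|\le G\|r(\theta)\|,\qquad \|g(\theta',s)-g(\theta,s)\|\le G\|\theta'-\theta\|,$$
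$$|\mathcal L(\theta')-\mathcal L(\theta)-\Psi_\theta(\theta')|\le G\|\theta'-\theta\|^2.$$

Choose $\alpha\in(0,1)$ so small that the ball of radius $\alpha R$ around any $\theta\in\mathcal T(\frac12)$ lies in $\mathcal T(1)$, and the entries blocked at $\theta$ stay inactive on that ball. Two further upper bounds on $\alpha$ appear below. Since $q$ and $Q$ are $2^{\mathrm{poly}}$-Lipschitz, polynomially many bits suffice. Set

$$W=\lceil1/\alpha\rceil,\qquad \eta_0=\alpha/(2GW),\qquad \sigma=\eta W.$$

Consider $W$ steps from a point $\theta\in\mathcal T(\frac12)$ with $0<\varrho:=\|r(\theta)\|\le R$. Denote the iterates by $\theta_t$, the admissible matrices by $s_t$, and the total displacement by $\Delta$. Put $V=G\varrho$. By induction on $t$,

$$\|\theta_t-\theta\|\le2\eta tV\le\alpha\varrho,\qquad \|g(\theta_t,s_t)-g(\theta,s_t)\|\le\alpha V.\tag{6}$$

The average $\bar s$ of the $s_t$ is compatible with $\theta$, and $g$ is affine in $s$. So Lemma 6 and (6) give, for $\alpha\le\mu/(2G)$,

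$$\|\Delta\|\ge\sigma\big(\|g(\theta,\bar s)\|-\alpha V\big)\ge\sigma\mu\varrho/2.\tag{7}$$

Each neuron is rectified in at most one equation. On the ball under consideration, $\Psi_\theta$ is therefore affine apart from at most one term proportional to $[w_j'\cdot z_e]_+$ for each $j$. In a suitable orthonormal basis it is a sum of $P=M(D+1)$ univariate functions, each with at most one kink and with slopes of magnitude at most $V$. The coordinates of $g(\theta,s_t)$ are slopes of these functions at $\theta_t$.

Apply Lemma 7 to each coordinate. Since $G\|\Delta\|^2\le2\alpha\sigma V^2$, we obtain

$$\mathcal L(\theta)-\mathcal L(\theta_W)\ge\|\Delta\|^2/\sigma-O(P\alpha\sigma V^2)\ge\|\Delta\|^2/(2\sigma).\tag{8}$$

The last inequality follows from (7) when $\alpha$ is at most a small absolute constant times $\mu^2/(PG^2)$.

Let $\varrho'=\|r(\theta_W)\|$. The left side of (8) is at most $\varrho(\varrho-\varrho')$, so (7) and (8) yield

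$$\|\Delta\|\le4(\varrho-\varrho')/\mu,\qquad \varrho'\le(1-\sigma\mu^2/8)\varrho.$$

Over successive blocks of $W$ steps, the displacement norms thus sum to at most $4R/\mu\le\rho/2$. By Lemma 5, each block ends in $\mathcal T(\frac12)$, and the argument applies to the next one. The endpoints converge and their residuals tend to zero. By (6), all iterates converge to the same limit.

**Claim 3:** *Every $\theta\in\mathcal T(\frac12)$ with zero loss predicts $A(S)$ to within $\varepsilon$.*

Lemma 5 gives $\|p-p(S)\|_\infty\le1/(2T)$, so $Q(p)$ displays $A(S)$. It also shows that each output variable is within $2^n\omega$ of the corresponding parameter of $A(S)$. At $\iota(x)$, only output neurons can be active. By (4), the prediction error is at most $2H(d+1)2^n\omega+\omega\le\varepsilon$.

**Claim 4:** *Every $h\in\mathcal H$ is realized by an efficiently computable interpolator.*

Let $q$ extend the solution that Theorem 1 gives for $S$ and $h$. It satisfies all $n$ equations. Keep $a_j=a_j^0$ and set

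$$w_j=w_j^0+\sum_{k\in I}\frac{q_{jk}-q_{jk}^0}{B\,|a_j^0|\,\|v_k\|^2}\,v_k.$$

Then $q(\theta)=q$ and every $\xi_j$ is zero. By (4) and the choice of $C$, the loss is zero and $f_\theta\circ\iota=h$. This completes the proof of Theorem 2. ∎

**Lemma 5.** *If $\theta\in\mathcal T(1)$ and $\|r\|\le R$, then*

$$\|q-Q(p)\|_\infty\le2^n\omega\le\tfrac14,\qquad |p_i-p(S)_i|\le|r_i|+1/(2T),$$

*where $r_i$ is the residual of the $i$th sample equation. In particular, $\|p\|_\infty\le3R$.*

*Proof.* By (4), the difference between the two sides of equation $e$ is within $\omega$ of $r_e/\Lambda_e$. Every auxiliary equation therefore holds at $q$ to within $2\omega$. It holds exactly at $Q(p)$.

Delete the edges blocked at $Q(p)$. They contribute zero at both points, and the remaining graph is acyclic. Order the variables as follows: pinned variables, inputs, other vertices in topological order, and output variables. Each equation then involves its owner with coefficient $\pm1$, and otherwise only earlier variables, through $1$-Lipschitz terms.

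The inputs of $q$ and $Q(p)$ agree. Every other variable deviates by at most $2\omega$ plus the sum of the earlier deviations. Induction gives the bound $2^n\omega$.

Apart from $p_i$, a sample equation involves at most $2d+3$ variables. All are pinned, and each deviates by at most $2\omega$. Hence $|p_i-p(S)_i|\le|r_i|+(4d+7)\omega\le|r_i|+1/(2T)$. ∎

**Lemma 6.** *If $\theta\in\mathcal T(1)$ and $s$ is compatible with $\theta$, then $\|g(\theta,s)\|\ge\mu\|r\|$.*

*Proof.* Let $J$ be the $n\times n$ matrix with entries $J_{e,(j,k)}=\kappa_js_{je}u_{ek}$, where $u_e$ is the vector of equation $e$. In the order used in Lemma 5, $J$ is triangular, with diagonal entries $\pm1$ and all entries in $[-1,1]$. Substitution gives $\|J^{-1}\|\le4^n$.

We have $v_k\cdot z_e=\Lambda_eB\|v_k\|^2u_{ek}$. So the component of $g_{w_j}$ along $v_k/\|v_k\|$ is

$$|a_j|\,B\,\|v_k\|\,(J^\top\Lambda r)_{(j,k)},\qquad \Lambda=\operatorname{diag}(\Lambda_e).$$

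These $n$ directions are orthonormal. The claim follows from $\Lambda_e\ge1$, $|a_j|\ge|a_j^0|/2$, and the definition of $\mu$. ∎

**Lemma 7.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with at most one kink and slopes of magnitude at most $V$. Suppose that $\zeta_{t+1}=\zeta_t-\eta(\gamma_t+e_t)$, where $\gamma_t$ lies between the one-sided slopes at $\zeta_t$, and $|e_t|\le\alpha V$ with $0<\alpha\le1$. For $W\ge1/\alpha$ and $\sigma=\eta W$,*

$$\psi(\zeta_W)-\psi(\zeta_0)\le-(\zeta_W-\zeta_0)^2/\sigma+O(\alpha\sigma V^2),$$

*with an absolute implied constant.*

*Proof.* Call an iterate *near* if it is within $2\eta V$ of the kink. A step from any other iterate cannot cross the kink. Let $t_1$ and $t_2$ be the first and last near indices, and split the run at $t_1$ and $\min(t_2+1,W)$. If there is no near iterate, regard the whole run as the first part.

The middle part has net displacement at most $6\eta V\le6\alpha\sigma V$. The first and last parts have constant slopes $\gamma'$ and $\gamma''$. Let $\sigma'$ and $\sigma''$ be their numbers of steps multiplied by $\eta$. Then

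$$\zeta_W-\zeta_0=-\sigma'\gamma'-\sigma''\gamma''+O(\alpha\sigma V),$$
$$\psi(\zeta_W)-\psi(\zeta_0)=-\sigma'\gamma'^2-\sigma''\gamma''^2+O(\alpha\sigma V^2).$$

By Cauchy–Schwarz, $(\sigma'\gamma'+\sigma''\gamma'')^2\le\sigma(\sigma'\gamma'^2+\sigma''\gamma''^2)$, and the lemma follows. ∎
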